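\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{var}

\title{Exact limits of regularity for deformed exponential models\\ on Gauss--Sobolev spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regularity a density inherits from its coordinate in a deformed exponential model with linear growth, when the reference measure is Gaussian, of finite or infinite dimension. Let $s,t>0$ and $1<\alpha,\beta<\infty$. Assume that the deformed exponential is smooth and that its derivatives of order at least two are integrable, as in the examples of Newton and Kaniadakis. Then the map from coordinates to densities is of class $C^k$ from $\D^{s,\alpha}$ to $\D^{t,\beta}$ if, and only if, $t\le s$, $\beta\le\alpha$ and $k+\max(t/s,\,t-1/\beta)\le\alpha/\beta$, with one exception: the target $\D^{1+1/\alpha,\alpha}$ requires in addition $s\ge1+3/\alpha$. Necessity is shown by explicit one-dimensional examples, and sufficiency by a dimension-free reduction to the circle.
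\end{abstract}

\section{Introduction}

This paper is concerned with positive probability densities written as $q(u)=\exp_A(u-K(u))$, where $\exp_A$ is a deformed exponential with linear growth and $K(u)$ is a normalizing constant. Such models originate with N.J.~Newton \cite{N12,N16}. Their attraction is that the density is as integrable as its coordinate $u$, so that a Hilbert space can serve as model space.

L.~Montrucchio and G.~Pistone \cite{MP} developed the theory for a general function $A$. They proved that the superposition operator $S_A\colon u\mapsto\exp_A(u)$ preserves $L^\alpha$ and is Fr\'echet-differentiable from $L^\alpha$ to $L^\beta$ when $\beta<\alpha$. In their Remark~3 they observed that, for a Gaussian reference measure, $S_A$ also preserves square integrability of the first derivatives, and they proposed the study of $S_A$ on Gauss--Sobolev spaces. We ask how far these statements extend along the scale $\D^{s,\alpha}$ of functions with $s$ derivatives in $L^\alpha$.

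The closest earlier work is \cite{N19}. It treats Newton's deformation on weighted Sobolev spaces of integer order in finite dimension, Gaussian weights included. There $S_A$ is shown to be continuous from $W^{j,\alpha}$ to $W^{j,(\alpha+1)/j}$ for $2\le j\le\alpha+1$. An adaptation of an example of B.~Dahlberg \cite{Da} shows that, for $\alpha>1$, it does not map $W^{j,\alpha}$ into $W^{2,\alpha}$. Differentiability with values in Lebesgue spaces is also proved there, and maps between mixed-norm Sobolev spaces are studied further in \cite{N24}. For orders below one, Lipschitz superposition is covered by \cite{Hi}. A different approach, through Orlicz--Sobolev spaces, is that of \cite{Pi}.

We give the complete answer for real orders $s,t>0$, exponents $1<\alpha,\beta<\infty$, and every dimension, including Wiener space. Suppose that $\exp_A$ is smooth, with integrable derivatives of order at least two. Theorem~\ref{th:main} says that $S_A$ and $u\mapsto q(u)$ are of class $C^k$ from $\D^{s,\alpha}$ to $\D^{t,\beta}$ exactly when
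\begin{equation}\label{eq:adm1}
t\le s,\qquad \beta\le\alpha,\qquad k+\max\left(\frac ts,\ t-\frac1\beta\right)\le\frac\alpha\beta\ ,
\end{equation}
and moreover
\begin{equation}\label{eq:adm2}
s\ge1+\frac3\alpha\qquad\text{in the \emph{critical case}}\quad \beta=\alpha,\quad t=1+\frac1\alpha\ .
\end{equation}
For $k=0$ the counter-examples need no extra smoothness of $\exp_A$.

In the Hilbert case $\alpha=\beta=2$ this means the following. All densities stay in the model space if, and only if, $s<3/2$. A coordinate with derivatives of every order in $L^2$ can give a density with no more than $3/2$ derivatives in $L^2$. The order $3/2$ itself is guaranteed exactly when $s\ge5/2$, so the number of derivatives lost jumps from zero to one at the endpoint. For Newton's deformation, stability under independent products \cite[Prop.~8]{MP} also holds exactly for $s<3/2$.

Several ideas come from elsewhere. The threshold $1+1/\alpha$ is well known for composition operators in Euclidean space, see \cite{BM,BS}. So are the growth exponent $t-1/\beta$ and the role of the $p$-variation of the derivative \cite{BMS}. In that setting, however, the obstruction for smooth functions disappears once $s\alpha$ exceeds the dimension, whereas here it is present on the line and for every $s$. Our reduction to the circle is a version, for all real orders, of the rotation method by which G.~Pisier \cite{Ps} proved Meyer's inequalities. Related descriptions of Gaussian Besov spaces of order below one are in \cite{GT}.

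Sec.~\ref{sec:setting} fixes the setting and lists the known results we use. The counter-examples are in Sec.~\ref{sec:counter}. Sec.~\ref{sec:rotation} contains the reduction to the circle and Sec.~\ref{sec:circle} the estimates on the circle. The main theorem and its consequence for the Hilbert manifold are in Sec.~\ref{sec:main}.

\section{Deformed exponential on the Gaussian space}\label{sec:setting}

As in \cite{MP}, $A$ is an increasing $C^1$ bijection from $]0,\infty[$ to a bounded interval $]0,a[$, with bounded derivative. The function $f=\exp_A$ solves $f'=A(f)$, $f(0)=1$, and its inverse is $\log_A$. Thus $f$ is positive and of class $C^2$ on $\R$, and $f'$ increases from $0$ to $a$. In particular,
\begin{equation}\label{eq:kink}
\lim_{\lambda\to\infty}\lambda^{-1}f(\lambda z+c)=az^+\quad\text{uniformly for bounded $z$ and $c$.}
\end{equation}
We call $A$ \emph{regular} if $f\in C^\infty$ and $f^{(j)}\in L^1(\R)$ for all $j\ge2$. In that case $f^{(j)}$ is bounded for all $j\ge1$.

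Let $\mu$ be the standard Gaussian measure on $\R^n$, $1\le n\le\infty$. For $u\in L^1(\mu)$, let $K(u)$ be the constant which makes $q(u)=f(u-K(u))$ a probability density. The functional $K$ is continuous on $L^1(\mu)$, and its Gateaux derivative at $0$ is $h\mapsto\int h\,d\mu$ \cite[Props.~2 and~4]{MP}.

\subsection{Examples}

The three examples of \cite{MP} are regular. Newton's function $A(\xi)=\xi/(1+\xi)$ gives $f''=f'(1-f')^2$, and $A(\xi)=1-2^{-\xi}$ gives $f''=(\log2)f'(1-f')$. In both cases, by induction, $f^{(j)}$ is the integrable function $f''$ times a polynomial in the bounded function $f'$. For the Kaniadakis exponential, $f''(y)=(1+y^2)^{-3/2}$.

\subsection{Function spaces}

Throughout, $s,t>0$ and $\alpha,\beta\in\,]1,\infty[$. We fix an integer $m>\max(s,t,1)$ and put
\[
\kappa=\max(t/s,\ t-1/\beta)\ .
\]
An integer $k\ge0$ is \emph{admissible} if Eqs.~\eqref{eq:adm1} and~\eqref{eq:adm2} hold. For $k=0$, Eq.~\eqref{eq:adm1} amounts to $t\le s$, $\beta\le\alpha$ and $t\beta\le\alpha+1$. The positive constants $C,c_0$ may depend on $A$ and on the parameters, but not on the dimension.

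Let $D$ be the gradient and $N=-\Delta+x\cdot D$ the Ornstein--Uhlenbeck operator. The space $\D^{s,\alpha}=(1+N)^{-s/2}L^\alpha(\mu)$ has norm $\|u\|_{s,\alpha}=\|(1+N)^{s/2}u\|_{L^\alpha(\mu)}$. A norm is taken to be $+\infty$ outside its space. We use the following facts.

\begin{itemize}
\item[(G1)] For integer $j$, $\|u\|_{j,\alpha}$ is equivalent to $\sum_{i\le j}\|D^iu\|_{L^\alpha(\mu)}$, with Hilbert--Schmidt norms (Meyer's inequalities). Multiplication by $x_1=\partial_1+\partial_1^*$ is bounded from $\D^{j+1,\alpha}$ to $\D^{j,\alpha}$. Polynomials are dense in $\D^{s,\alpha}$, and so are the functions in $C_c^\infty(\R^d)$ of the first $d$ coordinates, $d$ finite. See \cite[Ch.~1]{Nu}.
\item[(G2)] The spaces $\D^{s,\alpha}$, $s\ge0$, form a complex interpolation scale, because $1+N$ has bounded imaginary powers. For $0<\lambda<1$ the Mehler operator $\lambda^N$ maps $L^\alpha(\mu)$ into each of them. See \cite{St}.
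\item[(G3)] $\D^{s,\alpha}$ embeds continuously in the Orlicz space $L^\alpha(\log L)^{s\alpha/2}$ \cite{BaM}.
\end{itemize}

Functions on the circle $\T=\R/2\pi\mathbb Z$ are viewed as periodic functions on $\R$. We write $|g|_\alpha$ for the norm of $L^\alpha(\T)$, with normalized measure, and $|g|_{s,\alpha}$ for the norm of the Bessel potential space $H^{s,\alpha}$. The mean over an interval $I$ is $\av_I$. With $P$ ranging over polynomials, set
\[
\osc_j(g;\theta,r)=\min_{\deg P\le j}\av_{[\theta-r,\theta+r]}|g-P|\ ,\qquad
[\varphi]_t=\left(\int_0^1r^{-2t}\varphi(r)^2\,\frac{dr}r\right)^{1/2}.
\]
The next results are stated on $\R$ in the references and pass to $\T$ by a partition of unity.

\begin{itemize}
\item[(T1)] For every integer $j\ge\lfloor t\rfloor$, $|g|_{t,\beta}$ is equivalent on $L^\beta$ to $|g|_\beta+\big|[\osc_j(g;\cdot,r)]_t\big|_\beta$. See \cite{Do} and \cite[\S3.5.1]{Tr}.
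\item[(T2)] If $0<t<1+1/\beta$, then $\big|\,|g|\,\big|_{t,\beta}\le C|g|_{t,\beta}$. See \cite{BM} and \cite[\S5.4.1]{RS}.
\item[(T3)] $|wh|_{t,\beta}\le C\big(|w|_{t,\beta_1}|h|_{\alpha_1}+|w|_{\beta_2}|h|_{t,\alpha_2}\big)$ if $1/\beta=1/\beta_i+1/\alpha_i$ for $i=1,2$. The exponents lie in $]1,\infty[$, and $\alpha_1=\infty$ is also allowed \cite{GO}.
\item[(T4)] If $t\le s$, then $|w|_{t,s\alpha/t}\le C|w|_\infty^{1-t/s}|w|_{s,\alpha}^{t/s}$ \cite{BrM}.
\item[(T5)] A smooth Lipschitz function acts continuously on $H^{s,\alpha}$ by superposition if $s<1$ or $s\alpha>1$, hence for every $s>0$ \cite[\S5.5.2]{RS}.
\end{itemize}

Since $\osc_j(g;\theta,r)\le2\osc_j(g;\theta,r')$ for $r\le r'\le2r$, we have
\begin{equation}\label{eq:sup}
\sup_{r\le1/2}r^{-t}\osc_j(g;\theta,r)\le C\,[\osc_j(g;\theta,r)]_t\ .
\end{equation}
Finally, if $v\in H^{\sigma,\alpha}$ and $0<\sigma\le1$, there is a periodic $G\ge0$ with $|G|_\alpha\le C|v|_{\sigma,\alpha}$ and
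\begin{equation}\label{eq:haj}
|v(\theta)-v(\theta')|\le|\theta-\theta'|^\sigma\big(G(\theta)+G(\theta')\big)
\end{equation}
for $\theta,\theta'$ outside a null set. For $\sigma<1$ this follows from (T1) and Eq.~\eqref{eq:sup} with $j=0$, by telescoping dyadic means at Lebesgue points. For $\sigma=1$ one takes a multiple of the maximal function of $v'$.

\section{Counter-examples}\label{sec:counter}

The examples live on thin slabs far out in the Gaussian tail. There a coordinate can have a huge amplitude at little cost, and at that amplitude $f$ looks like the function $az^+$.

\subsection{Localization in the tail}

For $R\ge4$ and a function $w$ of one variable, put
\[
\varepsilon_R=R^{-1}e^{-R^2/2},\qquad w^R(x)=w\big(R(x_1-R)\big),
\]
\[
\Omega(w)=\left(\int_{-1/4}^{1/4}\ \sup_{r\le1/4}\big(r^{-t}\osc_m(w;z,r)\big)^\beta\,dz\right)^{1/\beta}.
\]
Fix $\chi\in C_c^\infty(]-2,2[)$ with $\chi=1$ on $[-1,1]$.

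\begin{proposition}\label{pr:local}
\begin{enumerate}
\item If $w\in C_c^\infty(]-2,2[)$, then
\[
\|w^R\|_{s,\alpha}\le C\varepsilon_R^{1/\alpha}R^s\,\|w\|_\infty^{1-s/m}\|w\|_{C^m}^{s/m}\ .
\]
\item If $v=w^R$ on the slab $\{|x_1-R|\le1/R\}$, then $\|v\|_{t,\beta}\ge c_0\,\varepsilon_R^{1/\beta}R^t\,\Omega(w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $[-2,2]$, the density of the variable $z=R(x_1-R)$ lies between two constant multiples of $\varepsilon_R$.
\begin{enumerate}
\item The bound is clear at order $0$ and follows from (G1) at order $m$. Interpolate.
\item Let $\bar v$ be the conditional expectation of $v$ given $x_1$. Conditioning commutes with $N$, so it contracts all the norms involved. Define the linear operator $U_Rv(z)=\chi(2z)\,\bar v(R+z/R)$. Its norm from $L^\beta(\mu)$ to $L^\beta(\R)$ is at most $C\varepsilon_R^{-1/\beta}$. As $x_1\ge R/2$ on the slab, (G1) gives
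\[
\|U_Rv\|_{H^{m,\beta}(\R)}\le C\varepsilon_R^{-1/\beta}R^{-m}\sum_{j\le m}\|x_1^{m-j}\bar v^{(j)}\|_{L^\beta(\mu)}\le C\varepsilon_R^{-1/\beta}R^{-m}\|v\|_{m,\beta}\ .
\]
By interpolation, $\|U_Rv\|_{H^{t,\beta}(\R)}\le C\varepsilon_R^{-1/\beta}R^{-t}\|v\|_{t,\beta}$. Under our assumption $U_Rv=w$ on $[-1/2,1/2]$. Now apply (T1) on $\R$ and Eq.~\eqref{eq:sup}.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{pr:profile}
The following bounds, for functions of $z$, hold for large $\lambda$ and uniformly for $c$ in a bounded set.
\begin{enumerate}
\item $\Omega(f(\lambda z+c))^\beta\ge c_0\lambda^{\max(\beta,\,t\beta-1)}$. If $t=1+1/\beta$, then $\Omega(f(\lambda z+c))^\beta\ge c_0\lambda^\beta\log\lambda$.
\item If $F$ is continuous and is not a polynomial, there is $L>0$ such that
\[
\Omega(F(\lambda z))\ge c_0\lambda^{t-1/\beta},\qquad\Omega(F(L\sin\lambda z))\ge c_0\lambda^t .
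\]
\item $\Omega(f(\delta\sin\lambda z+c))\ge c_0\delta\lambda^t$ for all sufficiently small $\delta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Let $w(z)=f(\lambda z+c)$. The positive part is not a polynomial on $[-1,3]$. By Eq.~\eqref{eq:kink} and scaling, there is $\lambda_0$ such that $\osc_m(w;z,2z)\ge c_0\lambda z$ whenever $\lambda z\ge\lambda_0$. Hence
\[
\Omega(w)^\beta\ge c_0\lambda^\beta\int_{\lambda_0/\lambda}^{1/8}z^{(1-t)\beta}\,dz\ ,
\]
which gives both bounds.
\item Choose $L$ so that $F$ is not a polynomial of degree at most $m$ on $[-L,L]$. Then $\osc_m(F(\lambda\,\cdot);z,2L/\lambda)\ge c_0$ for $|z|\le L/\lambda$, and the first bound follows.

Next, a non-constant continuous $2\pi$-periodic function $w$ is not a polynomial of degree at most $m$ on any interval of radius $r_0=(m+1)\pi$. By periodicity and continuity, $\inf_z\osc_m(w;z,r_0)>0$. Apply this to $w=F(L\sin)$ and take $r=r_0/\lambda$.
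\item We have $f(\delta\sin z+c)=f(c)+\delta f'(c)\sin z+O(\delta^2)$ with $f'(c)>0$. So the oscillation of this function at radius $r_0$ is at least $c_0\delta$ everywhere. Take again $r=r_0/\lambda$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Loss of regularity of the density}

Let $\ell(z)=z\chi(z)$ and define the amplitudes
\[
M_R=\varepsilon_R^{-1/\alpha}e^{-R},\qquad M'_R=\varepsilon_R^{-1/\alpha}R^{-1-3/\alpha}\log R\ .
\]
By Prop.~\ref{pr:local},
\begin{equation}\label{eq:small}
\|M_R\ell^R\|_{s,\alpha}\le CR^se^{-R},\qquad\|M'_R\ell^R\|_{s,\alpha}\le CR^{s-1-3/\alpha}\log R\ .
\end{equation}
On the other hand, as $R\to\infty$,
\begin{equation}\label{eq:large}
\varepsilon_RM_R^\gamma\to\infty\quad\text{for all }\gamma>\alpha,\qquad
\varepsilon_RR^{\alpha+1}(M'_R)^\alpha\log M'_R\sim\frac{(\log R)^\alpha}{2\alpha}\to\infty\ .
\end{equation}

\begin{proposition}\label{pr:examples}
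Let $A$ be regular or not. In the sums below $R$ runs over $4,8,16,\dots$
\begin{enumerate}
\item The function $u_1=\sum M_R\ell^R$ belongs to $\D^{s,\alpha}$ for every $s$. Neither $S_A(u_1)$ nor $q(u_1)$ belongs to $\D^{t,\beta}$ if $\beta>\alpha$ or $t\beta>\alpha+1$.
\item The function $u_2=\sum M'_R\ell^R$ belongs to $\D^{s,\alpha}$ for every $s<1+3/\alpha$. Neither $S_A(u_2)$ nor $q(u_2)$ belongs to $\D^{1+1/\alpha,\alpha}$.
\item If $0$ is not admissible, the set of $u\in\D^{s,\alpha}$ such that $S_A(u)$ or $q(u)$ belongs to $\D^{t,\beta}$ is meagre.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item The series converges by Eq.~\eqref{eq:small}, and its terms have disjoint supports. For every constant $c$ and all large $R$ in the sum, Props.~\ref{pr:local} and~\ref{pr:profile} give
\[
\|f(u_1+c)\|_{t,\beta}^\beta\ge c_0\,\varepsilon_RM_R^{\max(\beta,\,t\beta-1)} .
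\]
The right side is unbounded by Eq.~\eqref{eq:large}.
\item The argument is the same, with the logarithmic bound of Prop.~\ref{pr:profile} and the second halves of Eqs.~\eqref{eq:small} and~\eqref{eq:large}.
\item The set $\{u:\|q(u)\|_{t,\beta}\le j\}$ is closed, because $q$ is continuous into $L^1(\mu)$ and $\D^{t,\beta}$ is reflexive. We show that its interior is empty. By (G1) it suffices to take $u_0$ vanishing for large $x_1$ and to find $u\to u_0$ with $\|q(u)\|_{t,\beta}\to\infty$. Along such a family $K(u)$ stays bounded, so Prop.~\ref{pr:profile} applies with $c=-K(u)$.

If $\beta>\alpha$ or $t\beta>\alpha+1$, take $u=u_0+M_R\ell^R$ and let $R\to\infty$. If Eq.~\eqref{eq:adm2} fails, take $u=u_0+M'_R\ell^R$. If $t>s$, fix a large $R$, take $u=u_0+\delta(\chi\sin\lambda z)^R$ with $\delta=\lambda^{-(s+t)/2}$, and let $\lambda\to\infty$. In this last case $\|u-u_0\|_{s,\alpha}\le C\delta\lambda^s\to0$, while $\|q(u)\|_{t,\beta}\ge c_0\delta\lambda^t\to\infty$. The proof for $S_A$ is the same with $c=0$.\qedhere
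\end{enumerate}
\end{proof}

\begin{remark}
The restriction $t\beta\le\alpha+1$ cannot be removed by choosing another deformation, of any growth. By the second item of Prop.~\ref{pr:profile}, if $t\beta>\alpha+1$ then $F(u_1)\notin\D^{t,\beta}$ for every continuous $F$ which is not a polynomial.
\end{remark}

\subsection{Loss of differentiability}

Each term in the maximum defining $\kappa$ has its own example. One is a single steep crossing and the other is a rapid oscillation of bounded amplitude.

\begin{proposition}\label{pr:nodiff}
Let $A$ be regular, $k\ge1$ and $k+\kappa>\alpha/\beta$. Then neither $S_A$ nor $q$ is a $C^k$ map from $\D^{s,\alpha}$ to $\D^{t,\beta}$.
\end{proposition}

\begin{proof}
For $i=0,1$, let $V_i$ be the closed subspace of $\D^{s,\alpha}$ of functions vanishing on $\{x_1<i\}$. We first show that $S_A$ is not $C^k$ on any neighbourhood of $0$ in $V_1$. If it were, its $k$-th derivative would be bounded near $0$. It would also be given by $d^kS_A(u)[h,\dots,h]=f^{(k)}(u)h^k$, since convergence in $\D^{t,\beta}$ implies convergence in probability.

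The function $F=f^{(k)}$ is not a polynomial. Let $L$ be as in Prop.~\ref{pr:profile}, let $h=M_R\chi^R$, and put
\[
u=M_R\ell^R\quad\text{if }\kappa=t-1/\beta,\qquad u=L\big(\chi\sin(M_R^{1/s}z)\big)^R\quad\text{otherwise.}
\]
By Prop.~\ref{pr:local}, the norms of $u$ and $h$ in $V_1$ are at most $CR^se^{-R}$, which tends to $0$. But
\[
\|f^{(k)}(u)h^k\|_{t,\beta}^\beta\ge c_0\,\varepsilon_RM_R^{(k+\kappa)\beta}\to\infty\ ,
\]
a contradiction.

Now suppose that $q$ is $C^k$. On $V_0$ we have $K(u)=-\log_A\big(2\int_{x_1<0}q(u)\,d\mu\big)$, so $K$ is $C^k$ on $V_0$. Fix a non-zero smooth $\psi(x_1)\ge0$ supported in $]0,1[$. Since $dK(0)[\psi]>0$, the implicit function theorem gives a real $C^k$ function $\lambda$, defined near $0$ in $V_1$, with $K(u+\lambda(u)\psi)=0$. The supports of $u$ and $\psi$ are disjoint, so
\[
S_A(u)=q\big(u+\lambda(u)\psi\big)-f\big(\lambda(u)\psi\big)+1\ .
\]
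The curve $\lambda\mapsto f(\lambda\psi)$ is smooth in $\D^{t,\beta}$. Thus $S_A$ is $C^k$ near $0$ in $V_1$, which we have excluded.
\end{proof}

\section{Reduction to the circle}\label{sec:rotation}

We turn to the proof that there are no other obstructions. Let $X,Y$ be independent with law $\mu$. To $u\in L^\alpha(\mu)$ we attach the random function
\[
g_u(\theta)=u(X\cos\theta+Y\sin\theta),\qquad\theta\in\T\ .
\]
It is stationary, because $\mu\otimes\mu$ is invariant under rotations. The map $u\mapsto g_u$ commutes with products and with superposition.

\begin{proposition}\label{pr:rotation}
For every $u\in L^\alpha(\mu)$,
\[
C^{-1}\|u\|_{s,\alpha}^\alpha\le\E|g_u|_{s,\alpha}^\alpha\le C\|u\|_{s,\alpha}^\alpha\ ,
\]
where $C$ depends only on $s$ and $\alpha$. In particular, $u\in\D^{s,\alpha}$ if the expectation is finite.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $u$ be a polynomial. Expanding in the Hermite tensors $H_j(Y)$ and using Mehler's formula,
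\[
g_u(\theta)=\sum_{j\ge0}\frac{\sin^j\theta}{j!}\big\langle(\cos\theta)^ND^ju(X),H_j(Y)\big\rangle\ .
\]
Write $\cos^i\theta=\sum_l\binom il(\cos\theta-1)^l$. This shows that the $m$-th derivative of $\sin^j\theta\cos^i\theta$ at $0$ vanishes for $j>m$, and is otherwise a polynomial $P_j(i)$ of degree at most $(m-j)/2$. Since $ND^j=D^j(N-j)$,
\[
g_u^{(m)}(0)=\sum_{j\le m}\frac1{j!}\big\langle D^jP_j(N-j)u(X),H_j(Y)\big\rangle\ .
\]
By hypercontractivity, the $L^\alpha$ norm of $\langle B,H_j(Y)\rangle$ is at most $C$ times the Hilbert--Schmidt norm of the tensor $B$. So (G1) gives $\E|g_u^{(m)}(0)|^\alpha\le C\|u\|_{m,\alpha}^\alpha$. By stationarity and density, $u\mapsto g_u$ is bounded from $\D^{m,\alpha}$ to $L^\alpha(\mu\otimes\mu;H^{m,\alpha})$. At order $0$ it is an isometry. Complex interpolation gives the bound at order $s$.

\emph{Lower bound for $u\in\D^{s,\alpha}$.} For $\operatorname{Re}\zeta<0$ define
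\[
Q_\zeta(\theta)=\frac{|\sin\theta|\,(-\log\cos\theta)^{-1-\zeta/2}}{2\,\Gamma(-\zeta/2)}\quad\text{if }|\theta|<\frac\pi2\ ,
\]
and $Q_\zeta=0$ elsewhere. The substitution $\cos\theta=e^{-\tau}$ gives
\begin{equation}\label{eq:kernel}
\langle Q_\zeta,\cos^i\rangle=(1+i)^{\zeta/2},\qquad i=0,1,2,\dots
\end{equation}
With a smooth cut-off at the origin we can write
\[
Q_\zeta=\varphi_\zeta(\theta)\,\frac{|\theta|^{-1-\zeta}}{\Gamma(-\zeta/2)}+\widetilde Q_\zeta\ ,
\]
where $\varphi_\zeta\in C_c^\infty(]-1,1[)$ and $\widetilde Q_\zeta\in L^1$ are entire in $\zeta$. The family $|\theta|^{-1-\zeta}/\Gamma(-\zeta/2)$ extends to an entire family of tempered distributions, whose Fourier transform at $\zeta=s$ is a multiple of $|\xi|^s$ \cite{GS}. This defines $Q_s$, and Eq.~\eqref{eq:kernel} holds at $\zeta=s$ by analytic continuation.

The Fourier transform of $Q_s-\widetilde Q_s$ is the convolution of $|\xi|^s$ with a Schwartz function. It is $O((1+|\xi|)^s)$ and its derivative is $O((1+|\xi|)^{s-1})$. By the Marcinkiewicz multiplier theorem, $g\mapsto\langle Q_s,g(\theta+\cdot)\rangle$ is bounded from $H^{s,\alpha}$ to $L^\alpha(\T)$.

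For a polynomial $u$ we have $\E[g_u(\theta)\mid X]=(\cos\theta)^Nu(X)$. Hence, by Eq.~\eqref{eq:kernel},
\[
(1+N)^{s/2}u(X)=\E\big[\langle Q_s,g_u\rangle\mid X\big]\ .
\]
Jensen's inequality and stationarity now give
\[
\|u\|_{s,\alpha}^\alpha\le\E\int_0^{2\pi}\big|\langle Q_s,g_u(\theta+\cdot)\rangle\big|^\alpha\,\frac{d\theta}{2\pi}\le C\E|g_u|_{s,\alpha}^\alpha\ .
\]
By density and the upper bound, this holds on all of $\D^{s,\alpha}$.

\emph{Lower bound for $u\in L^\alpha(\mu)$.} Let $u_\lambda=\lambda^Nu\in\D^{s,\alpha}$, $0<\lambda<1$. By Mehler's formula, $g_{u_\lambda}$ is obtained by applying to $g_u$ the Mehler operator in the pair $(X,Y)$. Jensen's inequality gives $\E|g_{u_\lambda}|_{s,\alpha}^\alpha\le\E|g_u|_{s,\alpha}^\alpha$. So $\|u_\lambda\|_{s,\alpha}^\alpha\le C\E|g_u|_{s,\alpha}^\alpha$, and we conclude by weak compactness as $\lambda\uparrow1$.
\end{proof}

\section{Superposition operator on the circle}\label{sec:circle}

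In this section $A$ is regular. On the circle no regularity is lost, by (T5). What matters is the rate at which $|f^{(j)}(g)|_{t,\beta}$ grows with $|g|_{s,\alpha}$, since only $\alpha$ moments of $|g_u|_{s,\alpha}$ are available.

\subsection{Level sets}

Let $\Phi=f^{(j)}$, $j\ge0$. Put $\eta=1$ if $j=0$ and $\eta=0$ otherwise, and
\[
\phi(\omega)=\min(\omega^\eta,\omega^m),\qquad d\nu=\big(|\Phi^{(\eta+1)}(y)|+|\Phi^{(m+1)}(y)|\big)\,dy\ .
\]
The measure $\nu$ is finite. For a continuous $g$ and $I=[\theta-r,\theta+r]$ we abbreviate
\[
\omega=\omega(\theta,r)=\max_Ig-\min_Ig,\qquad o=o(\theta,r)=\osc_m(g;\theta,r)\ .
\]

\begin{proposition}\label{pr:taylor}
$\osc_{m^2}(\Phi(g);\theta,r)\le C\min(o,o^\eta)+\phi(\omega)\,\nu(g(I))$.
\end{proposition}

\begin{proof}
Let $P$ be a polynomial attaining $o$. Let $T$ be the Taylor polynomial of $\Phi$ at $g(\theta)$, of degree $m$ if $\omega\le1$ and of degree $\eta$ if $\omega>1$. The integral form of the remainder gives $|\Phi(g)-T(g)|\le\phi(\omega)\nu(g(I))$ on $I$. As $T(P)$ has degree at most $m^2$, it remains to bound $\av_I|T(g)-T(P)|$.

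If $\omega>1$, this mean is $0$ for $\eta=0$ and at most $a\,o$ for $\eta=1$. If $\omega\le1$, then $o\le1$ and $\av_I|P-g(\theta)|\le2$. Equivalence of norms on polynomials of degree at most $m$ gives $|P-g(\theta)|\le C$ on $I$. The derivatives of $\Phi$ are bounded, so $T$ is uniformly Lipschitz within that distance of $g(\theta)$. The mean is therefore at most $Co$.
\end{proof}

The next proposition controls the slopes with which $g$ crosses a given level. The exponent $1/(s-1)$ in it is the one met in higher order Glaeser inequalities, cf.~\cite{GG}.

\begin{proposition}\label{pr:level}
Let $s>1+1/\alpha$, $g\in H^{s,\alpha}$ and $b=|g|_{s,\alpha}$. There is $G_*\ge0$ with $|G_*|_\alpha\le Cb$ and the following properties.
\begin{enumerate}
\item $o(\theta,r)\le r^sG_*(\theta)$.
\item Let a level set $\{g=y\}$ be finite and non-empty, and let $J_i$ be the arcs into which it cuts $\T$. There are numbers $\Lambda_i\ge0$ such that
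\begin{gather}
\omega(\theta,r)\le r\Lambda_i+r^sG_*(\theta)\qquad\text{for }\theta\in J_i\ ,\label{eq:omega}\\
\sum_i\Lambda_i^\rho\le(Cb)^\rho\qquad\text{for all }\rho\ge1/(s-1)\ .\label{eq:sum}
\end{gather}
\item If $s\le2$, Eq.~\eqref{eq:omega} also holds with $\Lambda_i=2\max_{J_i}|g'|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $g\in C^1$. Write $s=l+\sigma$ with $l\ge1$ an integer and $0<\sigma\le1$. Let $G$ be given by Eq.~\eqref{eq:haj} for $v=g^{(l)}$. Choose $\gamma\in\,]1,\alpha[$ with $(s-1)\gamma>1$ and put
\[
G_0(\theta)=\sup_{I\ni\theta}\big(\av_IG^\gamma\big)^{1/\gamma}.
\]
The maximal theorem gives $|G_0|_\alpha\le Cb$. We take for $G_*$ a large multiple of $G_0$.
\begin{enumerate}
\item For $I\ni\theta$ we have $\av_I|v-\av_Iv|\le2|I|^\sigma G_0(\theta)$. Integrate $l$ times.
\item Enumerate the level set in $\R$ increasingly as $(\theta_i)_{i\in\mathbb Z}$. Let $J_i=[\theta_i,\theta_{i+1}]$ and $\widetilde J_i=[\theta_i,\theta_{i+l}]$. We claim that
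\begin{equation}\label{eq:slope}
\max_I|g'|\le C|I|^{s-1}\inf_{\widetilde J_i}G_0\qquad\text{for every compact interval }I\supset\widetilde J_i\ .
\end{equation}

Let $l=1$. Given a point of an arbitrary interval $I$, bisect repeatedly to obtain intervals $I=I_0\supset I_1\supset\cdots$ containing it. By Eq.~\eqref{eq:haj},
\[
|\av_{I_{j+1}}v-\av_{I_j}v|\le3|I_j|^\sigma\av_{I_j}G\le3|I|^\sigma2^{-j(\sigma-1/\gamma)}\inf_IG_0\ .
\]
Summing over $j$,
\begin{equation}\label{eq:morrey}
\max_Ig'-\min_Ig'\le C|I|^{s-1}\inf_IG_0\ .
\end{equation}
Since $g'$ vanishes somewhere in $J_i$, Eq.~\eqref{eq:slope} follows.

Let $l\ge2$. The divided difference of $g$ at $\theta_i,\dots,\theta_{i+l}$ is zero. Therefore $\int vB=0$, where the B-spline $B$ is a probability density on $\widetilde J_i$ bounded by $l/|\widetilde J_i|$, see \cite[Ch.~5]{DL}. Integrating Eq.~\eqref{eq:haj} against $B$ gives $|v|\le|I|^\sigma(G+l\av_{\widetilde J_i}G)$ a.e.\ on $I$. Hence
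\[
\int_I|v|\le(l+1)|I|^{1+\sigma}\inf_{\widetilde J_i}G_0\ .
\]
By Rolle's theorem each of $g',\dots,g^{(l-1)}$ has a zero in $I$. So $\max_I|g'|\le|I|^{l-2}\int_I|v|$, and the claim is proved.

Taking $I=\widetilde J_i\cup[\theta-r,\theta+r]$ we obtain Eq.~\eqref{eq:omega} with $\Lambda_i=C|\widetilde J_i|^{s-1}\inf_{\widetilde J_i}G_0$. As $i$ runs over one period, the $\widetilde J_i$ cover the circle $l$ times. Since $1/(s-1)<\alpha$,
\[
\sum_i\Lambda_i^{1/(s-1)}\le C\int_0^{2\pi}G_0^{1/(s-1)}\,d\theta\le Cb^{1/(s-1)} .
\]
Larger exponents $\rho$ follow by the inclusion of sequence spaces.
\item Here $l=1$, and Eq.~\eqref{eq:morrey} gives $\omega(\theta,r)\le2r|g'(\theta)|+Cr^sG_0(\theta)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Growth of the norm}

Let $\Psi(y)=|y|^\alpha\log^{(\alpha+3)/2}(2+|y|)$.

\begin{proposition}\label{pr:growth}
Assume that $A$ is regular and $0$ is admissible. Let $g\in H^{s,\alpha}$ and $b=|g|_{s,\alpha}$.
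\begin{enumerate}
\item If $\beta<\alpha$ and $j\ge1$, then $|f^{(j)}(g)|_{t,\beta}\le C(1+b)^\kappa$.
\item Outside the critical case, $|f(g)|_{t,\beta}^\beta\le C(1+b^\alpha)$.
\item In the critical case, $|f(g)|_{t,\beta}^\beta\le C\big(1+b^\alpha+|\Psi(g)|_1\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Low orders.} For $\Phi=f^{(j)}$, $j\ge0$, we have
\begin{equation}\label{eq:linear}
|\Phi(g)|_{\tau,\beta}\le C(1+|g|_{\tau,\beta}),\qquad0<\tau<1+1/\beta\ .
\end{equation}
For $\tau<1$ this follows from (T1) with polynomials of degree $0$, since $\Phi$ is Lipschitz. For $\tau\ge1$ write, with a suitable constant $c$,
\[
\Phi(g)=\Phi(0)+cg+\frac12\int_\R\big(|g-y|-|y|\big)\,\Phi''(y)\,dy\ .
\]
If $|y|>|g|_\infty$, the bracket equals $\pm g$. Otherwise $|y|\le C|g|_{\tau,\beta}$, and (T2) bounds the norm of the bracket by $C|g|_{\tau,\beta}$. As $\Phi''$ is integrable, Eq.~\eqref{eq:linear} follows.

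Taking $\tau=t$ proves Item~2 when $t<1+1/\beta$. Taking $\tau=s$, and using $|w|_{t,\beta}\le C|w|_\beta^{1-t/s}|w|_{s,\beta}^{t/s}$ and the boundedness of $f^{(j)}$, proves Item~1 when $s\le1+1/\alpha$.

\emph{A common bound for the other cases.} If $t\ge1+1/\beta$ and $\beta=\alpha$, admissibility forces the critical case. Hence in all remaining cases $s>1+1/\alpha$ and $\eta<t<m$, and in what remains of Item~2 we have $\beta<\alpha$.

Let $d_y(\theta)$ be the distance from $\theta$ to $\{g=y\}$. Then
\[
\nu\big(g([\theta-r,\theta+r])\big)=\int\mathbf 1\{d_y(\theta)\le r\}\,d\nu(y)\ .
\]
Empty level sets do not contribute, and almost all level sets are finite because $g\in C^1$. Observe that $\phi(x+x')\le2^m(\phi(x)+\phi(x'))$ and, since $\eta<t<m$,
\[
\big[\phi(r\Lambda)\,\mathbf 1\{d\le r\}\big]_t\le C\Lambda^\eta\min(\Lambda,1/d)^{t-\eta}.
\]
Apply in turn (T1), Prop.~\ref{pr:taylor}, Minkowski's inequality in $y$, and Eq.~\eqref{eq:omega}. We get
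\begin{equation}\label{eq:four}
|\Phi(g)|_{t,\beta}\le C\Big(|\Phi(g)|_\beta+\big|[\min(o,o^\eta)]_t\big|_\beta+\big|[\phi(r^sG_*)]_t\big|_\beta+\sup_y|W_y|_\beta\Big)\ ,
\end{equation}
where the supremum is over finite non-empty level sets and
\[
W_y=\Lambda_i^\eta\min(\Lambda_i,1/d_y)^{t-\eta}\quad\text{on }J_i\ .
\]
On $J_i$, the function $d_y$ is the distance to the nearer endpoint. We now bound the four terms of Eq.~\eqref{eq:four} for each item.

\begin{enumerate}
\item Here $\eta=0$ and the first term is bounded. By scaling, $[\phi(r^sG_*)]_t\le CG_*^{t/s}$, so the third term is at most $Cb^{t/s}$. The second has the same bound: use $o\le r^sG_*$ if $t<s$, and (T1) if $t=s$.

For the fourth, let $\rho=\max(t\beta-1,\,1/(s-1))$. Then
\[
\int_{J_i}\min(\Lambda_i,1/d_y)^{1+\rho}\,d\theta\le C\Lambda_i^\rho\ .
\]
Since $t\beta\le1+\rho$, H\"older's inequality and Eq.~\eqref{eq:sum} give $|W_y|_\beta\le Cb^{t\rho/(1+\rho)}=Cb^\kappa$.

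\item Here $\eta=1$, $t\ge1+1/\beta$ and $\beta<\alpha$. The first two terms are at most $C(1+b)$, by (T1). Next,
\[
[\phi(r^sG_*)]_t\le[\phi(r^sG_*)]_s\le CG_*\log^{1/2}(2+G_*)\ ,
\]
so the $\beta$-th power of the third term is at most $C(1+b^\alpha)$. Finally,
\begin{equation}\label{eq:W}
\int_{J_i}W_y^\beta\,d\theta\le
\begin{cases}
C\Lambda_i^{t\beta-1}&\text{if }t>1+1/\beta,\\
C\Lambda_i^\beta\log(2+\Lambda_i)&\text{if }t=1+1/\beta.
\end{cases}
\end{equation}
We have $t\beta-1\ge\beta\ge1/(s-1)$. By Eq.~\eqref{eq:sum}, the sum over $i$ is at most $Cb^{t\beta-1}$ in the first case and $Cb^\beta\log(2+b)$ in the second. Both are at most $C(1+b^\alpha)$.

\item Here $\eta=1$, $\beta=\alpha$ and $t=1+1/\alpha$, and we may assume $s=1+3/\alpha$. Fix $\tau$ with $t<\tau<\min(s,2)$. We use Prop.~\ref{pr:level} and Eq.~\eqref{eq:four} with $\tau$ in place of $s$, and with $\Lambda_i=2\max_{J_i}|g'|$. As $[\phi(r^\tau G_*)]_t\le CG_*$, the first three terms are at most $C(1+b)$. By Eq.~\eqref{eq:W},
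\[
|W_y|_\alpha^\alpha\le C\log(2+b)\sum_i\Lambda_i^\alpha\le C\log(2+b)\,\var_\alpha(g')^\alpha .
\]
Here $\var_\alpha(w)$ is the supremum of the $\ell^\alpha$ norms of the increments of $w$ over non-overlapping arcs. We have used that $|g'|_\infty\le Cb$ and that $g'$ has a zero in each $J_i$.

The inequality $|x-x'|^\alpha\le C\big||x|^{\alpha-1}x-|x'|^{\alpha-1}x'\big|$ and H\"older's inequality give $\var_\alpha(w)^\alpha\le C|w|_\alpha^{\alpha-1}|w'|_\alpha$. Apply this to the Littlewood--Paley pieces of $g'$ and use Bernstein's inequality. With $b_0=|g|_\alpha$,
\[
\var_\alpha(g')\le C\sum_{j\ge0}2^{jt}\min(b_0,2^{-js}b)\le Cb_0^\delta b^{1-\delta},\qquad\delta=1-\frac ts=\frac2{\alpha+3}\ .
\]
Moreover,
\[
b_0^{\delta\alpha}b^{(1-\delta)\alpha}\log(2+b)\le C\big(1+b^\alpha+\Psi(b_0)\big)\ .
\]
Indeed, if $b\le b_0^2$, then $\log(2+b)\le2\log(2+b_0)$ and Young's inequality applies. If $b>b_0^2$, the left side is at most $b^{(1-\delta/2)\alpha}\log(2+b)$.

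It remains to note that $\Psi(b_0)\le C|\Psi(g)|_1$, because the set $\{|g|\ge b_0/2\}$ carries at least half of the integral of $|g|^\alpha$.\qedhere
\end{enumerate}
\end{proof}

\section{Regularity of the deformed exponential family}\label{sec:main}

\begin{theorem}\label{th:main}
Let $A$ be regular, $1\le n\le\infty$, $s,t>0$, $1<\alpha,\beta<\infty$, and let $k\ge0$ be an integer. The following are equivalent.
\begin{enumerate}
\item $S_A$ maps $\D^{s,\alpha}$ into $\D^{t,\beta}$ and is of class $C^k$ in the sense of Fr\'echet.
\item The same holds for $u\mapsto q(u)=\exp_A(u-K(u))$.
\item $t\le s$, $\beta\le\alpha$ and $k+\max(t/s,\,t-1/\beta)\le\alpha/\beta$; moreover $s\ge1+3/\alpha$ if $(t,\beta)=(1+1/\alpha,\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of Items~1 and~2 implies Item~3, by Props.~\ref{pr:examples} and~\ref{pr:nodiff}. Item~1 implies Item~2 because $K$ is continuous and, for $k\ge1$, is $C^k$ by the implicit function theorem applied to $\int S_A(u-c)\,d\mu=1$. We assume Item~3 and prove Item~1.

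\emph{Continuity.} Let $u\in\D^{s,\alpha}$. By Prop.~\ref{pr:rotation}, $\E|g_u|_{s,\alpha}^\alpha<\infty$. In the critical case we also have $\E|\Psi(g_u)|_1=\int\Psi(u)\,d\mu<\infty$ by (G3), since $s\alpha\ge\alpha+3$. So Prop.~\ref{pr:growth} gives $\E|f(g_u)|_{t,\beta}^\beta<\infty$, and Prop.~\ref{pr:rotation} gives $f(u)\in\D^{t,\beta}$.

It suffices to check continuity along sequences with $\sum_i\|u_i-u\|_{s,\alpha}<\infty$. For these, $g_{u_i}\to g_u$ in $H^{s,\alpha}$ almost surely, and $\E\sup_i|g_{u_i}|_{s,\alpha}^\alpha<\infty$. In the critical case $\Psi(\sup_i|u_i|)$ is integrable as well, by (G3). By (T5), $|f(g_{u_i})-f(g_u)|_{t,\beta}^\beta\to0$ almost surely, and Prop.~\ref{pr:growth} provides an integrable majorant. Hence $f(u_i)\to f(u)$ in $\D^{t,\beta}$.

\emph{Differentiability.} Let $k\ge1$, so that $\beta<\alpha$. Put $\mathcal Y=H^{t,\beta}$ if $s\alpha>1$, and $\mathcal Y=H^{t,s\alpha/t}$ otherwise. We claim that, for $1\le j\le k$, the map $g\mapsto f^{(j)}(g)$ is continuous from $H^{s,\alpha}$ to $\mathcal Y$, and
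\begin{equation}\label{eq:Y}
|f^{(j)}(g)|_{\mathcal Y}\le C(1+|g|_{s,\alpha})^\kappa,\qquad
|wh_1\cdots h_j|_{t,\beta}\le C|w|_{\mathcal Y}\prod_i|h_i|_{s,\alpha}\ .
\end{equation}

Let $s\alpha>1$. Continuity follows from (T5), and the first bound is Item~1 of Prop.~\ref{pr:growth}. We have $H^{s,\alpha}\subset L^\infty$, and $H^{s,\beta}\subset L^\gamma$ for $1/\gamma=1/\beta-1/\alpha$. So, by (T3), multiplication by $h$ has norm at most $C|h|_{s,\alpha}$ on $H^{s,\beta}$. The same is true on $L^\beta$, and hence on $H^{t,\beta}$. This gives the second bound.

Let $s\alpha\le1$. Then $s<1$ and $\kappa=t/s$. By (T1), $|f^{(j)}(g)|_{s,\alpha}\le C(1+|g|_{s,\alpha})$. Since $f^{(j)}$ is bounded, the first bound and continuity follow from (T4) and (T5). The second bound follows by repeated use of (T3), because $(\kappa+j)/\alpha\le1/\beta$. The claim is proved.

Now set $T_0=S_A$ and $T_j(u)[h_1,\dots,h_j]=f^{(j)}(u)h_1\cdots h_j$. Prop.~\ref{pr:rotation}, Eq.~\eqref{eq:Y} and H\"older's inequality, again with $(\kappa+j)/\alpha\le1/\beta$, show that $T_j(u)$ is a bounded $j$-linear map from $\D^{s,\alpha}$ to $\D^{t,\beta}$. They also give, in operator norm,
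\[
\|T_j(u)-T_j(u')\|\le C\Big(\E\big|f^{(j)}(g_u)-f^{(j)}(g_{u'})\big|_{\mathcal Y}^{\alpha/\kappa}\Big)^{\kappa/\alpha}.
\]
The dominated convergence argument used above shows that $T_j$ is continuous. The pointwise identity
\[
T_{j-1}(u+h)-T_{j-1}(u)=\int_0^1T_j(u+\lambda h)[h,\cdot\,]\,d\lambda
\]
then shows that $T_j$ is the Fr\'echet derivative of $T_{j-1}$.
\end{proof}

\subsection{Hilbert manifold}

Let $\mathcal P^s(\mu)$ be the set of positive densities $q$ with $\log_Aq\in\D^{s,2}$. It is the image of $\D^{s,2}$ under $u\mapsto q(u)$. At order $0$ this is the base of the Hilbert bundle of \cite{MP}, and Prop.~8 of that paper gives the first two properties below. We can now say how far they extend.

\begin{proposition}
Let $\log_Ax=\log x+x-1$ be Newton's logarithm, and let $s>0$. The following are equivalent.
\begin{enumerate}
\item $\mathcal P^s(\mu)$ consists of the positive densities $q$ with $q\in\D^{s,2}$ and $\log q\in\D^{s,2}$.
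\item $q_1\otimes q_2\in\mathcal P^s(\mu\otimes\mu)$ for all $q_1,q_2\in\mathcal P^s(\mu)$.
\item $s<3/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each item is equivalent to the inclusion $\mathcal P^s(\mu)\subset\D^{s,2}$. For Item~3 this is Theorem~\ref{th:main} together with Prop.~\ref{pr:examples}. For Item~1 it follows from the form of $\log_A$. For Item~2 we use the product formula of \cite[Sec.~2.1]{MP},
\[
\log_A(q_1\otimes q_2)=\log_Aq_1\otimes1+1\otimes\log_Aq_2+(q_1-1)\otimes(q_2-1)\ .
\]
The first two terms on the right lie in $\D^{s,2}$. By the Hermite expansion and the inequalities $\max(1+i,1+j)\le1+i+j\le(1+i)(1+j)$, a non-zero tensor product lies in $\D^{s,2}$ exactly when both factors do. So the inclusion implies Item~2, and the converse follows by taking $q_1=q_2$.
\end{proof}

\section{Final remarks}

For a regular deformation, smoothness of the densities on the sample space and smoothness of the parametrization are limited by the same quantity $\alpha/\beta$. In particular, the exponent $(\alpha+1)/j$ of \cite{N19} is optimal for the Gaussian measure when $\alpha>1$, even for coordinates with infinitely many derivatives in $L^\alpha$. Whenever it exceeds $1$, it remains valid in infinite dimension. Also, the parametrization is never $C^1$ from $\D^{s,2}$ to $\D^{t,2}$, however large $s$ and however small $t>0$ may be.

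The gap of $2/\alpha$ derivatives in the critical case comes from the Gaussian tail. The kink of $az^+$ costs a factor $(\log M)^{1/\alpha}$ at amplitude $M$. At distance $R$ from the origin $\log M$ can be of order $R^2$, while each derivative supplies a factor $R$.

We have not treated the exponents $1$ and $\infty$, nor sought the least smoothness of $A$ under which the positive statements hold.

\begin{thebibliography}{99}

\bibitem{BaM} Bakry, D., Meyer, P.A.: Sur les in\'egalit\'es de Sobolev logarithmiques I, II. In: S\'eminaire de Probabilit\'es XVI, Lecture Notes in Math., vol.~920. Springer (1982)

\bibitem{BM} Bourdaud, G., Meyer, Y.: Fonctions qui op\`erent sur les espaces de Sobolev. J. Funct. Anal. \textbf{97}, 351--360 (1991)

\bibitem{BMS} Bourdaud, G., Moussai, M., Sickel, W.: Composition operators on Lizorkin--Triebel spaces. J. Funct. Anal. \textbf{259}, 1098--1128 (2010)

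\bibitem{BS} Bourdaud, G., Sickel, W.: Composition operators on function spaces with fractional order of smoothness. RIMS K\^oky\^uroku Bessatsu \textbf{B26}, 93--132 (2011)

\bibitem{BrM} Brezis, H., Mironescu, P.: Gagliardo--Nirenberg, composition and products in fractional Sobolev spaces. J. Evol. Equ. \textbf{1}, 387--404 (2001)

\bibitem{Da} Dahlberg, B.E.J.: A note on Sobolev spaces. Proc. Sympos. Pure Math. \textbf{35}(1), 183--185 (1979)

\bibitem{DL} DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)

\bibitem{Do} Dorronsoro, J.R.: A characterization of potential spaces. Proc. Amer. Math. Soc. \textbf{95}, 21--31 (1985)

\bibitem{GT} Geiss, S., Toivola, A.: On fractional smoothness and $L_p$-approximation on the Gaussian space. Ann. Probab. \textbf{43}, 605--638 (2015)

\bibitem{GS} Gel'fand, I.M., Shilov, G.E.: Generalized Functions, vol.~1. Academic Press (1964)

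\bibitem{GG} Ghisi, M., Gobbino, M.: Higher order Glaeser inequalities and optimal regularity of roots of real functions. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{12}, 1001--1021 (2013)

\bibitem{GO} Grafakos, L., Oh, S.: The Kato--Ponce inequality. Comm. Partial Differential Equations \textbf{39}, 1128--1157 (2014)

\bibitem{Hi} Hirsch, F.: Lipschitz functions and fractional Sobolev spaces. Potential Anal. \textbf{11}, 415--429 (1999)

\bibitem{MP} Montrucchio, L., Pistone, G.: A class of non-parametric deformed exponential statistical models. arXiv:1709.01430

\bibitem{N12} Newton, N.J.: An infinite-dimensional statistical manifold modelled on Hilbert space. J. Funct. Anal. \textbf{263}, 1661--1681 (2012)

\bibitem{N16} Newton, N.J.: Infinite-dimensional statistical manifolds based on a balanced chart. Bernoulli \textbf{22}, 711--731 (2016)

\bibitem{N19} Newton, N.J.: A class of non-parametric statistical manifolds modelled on Sobolev space. Inf. Geom. \textbf{2} (2019). arXiv:1808.06451

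\bibitem{N24} Newton, N.J.: A two-parameter family of non-parametric, deformed exponential manifolds. Inf. Geom. \textbf{7} (2024)

\bibitem{Nu} Nualart, D.: The Malliavin Calculus and Related Topics, 2nd edn. Springer (2006)

\bibitem{Ps} Pisier, G.: Riesz transforms: a simpler analytic proof of P.A.~Meyer's inequality. In: S\'eminaire de Probabilit\'es XXII, Lecture Notes in Math., vol.~1321, pp.~485--501. Springer (1988)

\bibitem{Pi} Pistone, G.: Affine statistical bundle modeled on a Gaussian Orlicz--Sobolev space. arXiv:2210.07641

\bibitem{RS} Runst, T., Sickel, W.: Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations. de Gruyter (1996)

\bibitem{St} Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood--Paley Theory. Princeton University Press (1970)

\bibitem{Tr} Triebel, H.: Theory of Function Spaces II. Birkh\"auser (1992)

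\end{thebibliography}

\end{document}
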